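\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{\LARGE \bf
A One-Period Proof of Unbiased Extremum Seeking for PDEs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Yilmaz, Diagne and Krstic showed that extremum seeking (ES) with a decaying dither reaches the exact optimum at an exponential rate, even when it acts through a delay or a diffusion partial differential equation (PDE). Their analysis rests on an averaging theorem in infinite dimensions. We give an elementary proof of both of their theorems under the same parameter conditions. It suffices to bound one rescaled scalar error. If this error reached a suitable level for the first time, integration over the last dither period would show that it was already larger one period earlier. The PDE enters only through the size and slope of its output. The argument needs no averaging theorem, periodic orbit, near-identity transformation or Lyapunov functional, and it extends the local results to semiglobal ones.
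\end{abstract}

\section{Introduction}
Extremum seeking (ES) locates the optimum of an unknown map by probing its input and correlating the probe with the measured output. In many applications the input arrives only after transport or diffusion, which are modeled by partial differential equations (PDEs). Compensators for these dynamics were developed in \cite{okt} for delays and in \cite{feiling} for diffusion. Their dither never fades, so the input keeps oscillating around the optimizer.

The unbiased extremum seeker of \cite{ydk23} removes the oscillation by pairing a decaying dither with growing demodulation signals. Yilmaz, Diagne and Krstic \cite{ydk} combined it with both compensators and obtained exponential convergence to the optimum \cite[Thms.~1 and~2]{ydk}. They rescale the state, solve an averaged PDE--ODE cascade, and call on the theory of Hale and Verduyn Lunel \cite{hale} for an exponentially stable periodic orbit.

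More explicit methods are available for related loops. The time-delay approach to averaging \cite{fz,zf,yf} integrates backward over one period, converts the result into a perturbed averaged system, and analyzes that system by Lyapunov--Krasovskii functionals or variation of constants. Closest to our subject, \cite{jf,jfy25,jfy26} give semiglobal, quantitative results for unbiased ES with delays through a near-identity (``delay-free'') change of variables. There the gains are tuned to the delay, whereas the compensator of \cite{ydk} admits every gain above a delay-independent threshold. For a different controller acting on a diffusion system, \cite{gd} proves practical stability by energy estimates and a comparison with averaged trajectories.

This paper proves the two theorems of \cite{ydk} directly. Since the rescaling multiplies the errors by growing exponentials, the rescaled state only has to be \emph{bounded}. Moreover, the mean drift of the rescaled estimation error depends on that error alone. Boundedness can therefore be tested on one scalar, over the single period that precedes a first crossing.

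The rescaling and the value of the mean drift are taken from \cite{ydk}. Backward integration over a period with the state frozen is the opening move of \cite{fz,zf,yf}. Assuming an exponential bound and then confirming it is also done in \cite{jfy26}, and first-crossing arguments are classical in Razumikhin's method \cite[Ch.~5]{halebook}. Our contribution is to show that, for these loops, the one-period integral already finishes the proof, with no auxiliary system left to analyze. The only outside results used are textbook facts on ODEs and the linear heat equation.

Section~\ref{sec:prob} fixes the setting. Sections~\ref{sec:delay} and~\ref{sec:diff} contain the complete proofs for delay and diffusion. Section~\ref{sec:init} is a supplement on the role of the initial state, and Section~\ref{sec:concl} concludes.

\textit{Notation:} For a function of $x$, $\|\cdot\|$ is the $L_2(0,D)$ norm and $\|\cdot\|_\infty$ is the maximum norm. The dither period is $\Pi=2\pi/\omega$. The letter $C$ stands for positive constants that may depend on the fixed parameters and on the radius $R$ of the set of initial states, but not on $t$, $\omega$ or the solution.

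\section{Problem Statement}\label{sec:prob}
The task is to steer the input $\theta$ of a static map $Q$ to its minimizer, under the hypothesis of \cite{ydk}.

\begin{assumption}\label{ass}
There are unknown $\theta^*,y^*\in\mathbb R$ and $H>0$ with $Q(\theta)=y^*+\frac H2(\theta-\theta^*)^2$.
\end{assumption}

The two designs of \cite{ydk} share their controller equations. Let $p$ be the estimation error at the controller, $q$ the error that arrives at the map, and $\tilde\eta=\eta-y^*$ the error of the filter state $\eta$. Then
\begin{align}
y&=y^*+\tfrac H2\big(q+ae^{-\lambda t}\sin\omega t\big)^2, \label{y}\\
\dot p&=-k\big[M(t)+N(t)(p-q)\big](y-y^*-\tilde\eta), \label{p}\\
\dot{\tilde\eta}&=-\omega_h\tilde\eta+\omega_h(y-y^*), \label{eta}
\end{align}
with demodulation signals
\[
M(t)=\tfrac2a e^{\lambda t}\sin\omega t,\qquad
N(t)=-\tfrac8{a^2}e^{2\lambda t}\cos2\omega t .
\]
Here $a\ne0$, $\lambda>0$, and the gains satisfy
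\begin{equation}
\mu:=kH-\lambda>0,\qquad \nu:=\omega_h-2\lambda>0. \label{cond}
\end{equation}
A PDE on $[0,D]$, $D>0$, with state $\bar u$ produces $q$ from $p$. As in \cite{ydk}, the full error $Z=(\bar u,p,\tilde\eta)$ is measured by
\begin{equation}
\|Z\|=\big(\|\bar u\|^2+|p|^2+|\tilde\eta|^2\big)^{1/2}. \label{norm}
\end{equation}
Our objective is to prove, for all $t\ge0$,
\begin{equation}
\begin{aligned}
\|Z(t)\|+|\theta(t)-\theta^*|&\le Ce^{-\lambda t},\\
|y(t)-y^*|&\le Ce^{-2\lambda t}.
\end{aligned}\label{goal}
\end{equation}

This decay of $Z$ is the property derived in \cite{ydk} under the name of exponential stability at the origin. The analysis there is local and does not specify a set of initial states. We allow maximum-norm balls of arbitrary radius. Section~\ref{sec:init} shows that a ball of \eqref{norm} cannot be used instead, and that the dither prevents a bound proportional to $\|Z(0)\|$. It also gives such a proportional bound for the distance between two solutions.

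\section{Unbiased ES with Delay}\label{sec:delay}
\subsection{Error dynamics}
For the measurement $y(t)=Q(\theta(t-D))$, the dither is advanced by $D$, so that
\begin{equation}
\theta(t)=\theta^*+p(t)+ae^{-\lambda(t+D)}\sin(\omega(t+D)). \label{thdelay}
\end{equation}
The loop \eqref{y}--\eqref{eta} is closed by the transport equation
\begin{equation}
\partial_t\bar u=\partial_x\bar u,\quad \bar u(D,t)=p(t),\quad q(t)=\bar u(0,t), \label{transport}
\end{equation}
solved along characteristics. In the notation of \cite{ydk}, $p(t)=\tilde\theta(t)$ and $q(t)=\tilde\theta(t-D)$. Let $\mathcal B_R$ consist of the states with $\bar u\in C[0,D]$, $\bar u(D)=p$, $\|\bar u\|_\infty\le R$ and $|\tilde\eta|\le R$.

\subsection{Stability analysis}
The first result contains \cite[Thm.~1]{ydk}.

\begin{theorem}\label{thm:delay}
Suppose Assumption~\ref{ass} and \eqref{cond} hold, and let $R>0$. There are $\bar\omega$ and $C$ such that, for all $\omega>\bar\omega$ and $Z(0)\in\mathcal B_R$, the loop \eqref{y}--\eqref{eta}, \eqref{transport} has a unique solution on $[0,\infty)$, and this solution satisfies \eqref{goal}.
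\end{theorem}

\begin{proof}
There are five steps. The first two use only \eqref{y}--\eqref{cond} and the continuity of $q$.

\textbf{Step 1: Rescaling.} Put $X=(\xi,v,\zeta)$, where
\[
\xi=\frac{e^{\lambda t}p}{a},\qquad v=\frac{e^{\lambda t}q}{a},\qquad
\zeta=\frac{2e^{2\lambda t}\tilde\eta}{Ha^2}.
\]
Equations \eqref{y}--\eqref{eta} become
\begin{equation}
\dot\xi=f(\omega t,X),\qquad
\dot\zeta=-\nu\zeta+\omega_h(v+\sin\omega t)^2, \label{scaled}
\end{equation}
with
\begin{align}
f(\tau,X)=\lambda\xi-kH&\big[\sin\tau-4(\xi-v)\cos2\tau\big]\nonumber\\
&\times\big[(v+\sin\tau)^2-\zeta\big]. \label{f}
\end{align}
The last bracket equals $(v^2+\frac12-\zeta)+2v\sin\tau-\frac12\cos2\tau$. By orthogonality, the product of the two brackets has mean $v+(\xi-v)=\xi$. Hence, for every fixed $X$,
\begin{equation}
\frac1{2\pi}\int_0^{2\pi}f(\tau,X)\,d\tau=-\mu\xi. \label{mean}
\end{equation}

\textbf{Step 2: One period.} Suppose that
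\begin{equation}
|\zeta(0)|\le V,\qquad |\xi|,|v|\le V\ \text{ on }[0,T]. \label{box}
\end{equation}
Then $|\zeta|\le V+\omega_h(V+1)^2/\nu$ on $[0,T]$ by \eqref{scaled}. Thus $X$ stays in a compact box that is independent of $\omega$ and $T$. On this box, and for all phases, let $L=L(V)$ bound the moduli of both right-hand sides in \eqref{scaled} and of $\partial_\xi f,\partial_vf,\partial_\zeta f$. In particular, $|\dot\xi|,|\dot\zeta|\le L$ on $[0,T]$.

Suppose also that $T\ge\Pi$ and that $v$ is $K$-Lipschitz on $[T-\Pi,T]$. On this interval, $\dot\xi(t)$ differs from $f(\omega t,X(T))$ by at most $L(2L+K)\Pi$. Integrating and using \eqref{mean} gives
\[
\big|(1+\mu\Pi)\xi(T)-\xi(T-\Pi)\big|\le L(2L+K)\Pi^2 .
\]
Consequently, if $|\xi(T-\Pi)|\le|\xi(T)|$, then
\begin{equation}
\mu|\xi(T)|\le L(2L+K)\Pi. \label{key}
\end{equation}

\textbf{Step 3: The delay.} By \eqref{transport}, on $[0,D]$ the signal $q$ reads off the initial profile, so $|q|\le R$ there. Afterwards,
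\begin{equation}
v(t)=e^{\lambda D}\xi(t-D),\qquad t\ge D. \label{vdelay}
\end{equation}
On each interval $[nD,(n+1)D]$, therefore, $v$ is already known. Then $\zeta$ solves a linear ODE, and so does $\xi$, because $f$ is affine in $\xi$. This yields a unique global solution. On $[0,D]$ the coefficients and data of these ODEs are bounded independently of $\omega$. Hence there is $B>1$, independent of $\omega$ and of $Z(0)\in\mathcal B_R$, with
\[
|\xi|,|v|,|\zeta|\le B-1\quad\text{on }[0,D].
\]

\textbf{Step 4: No first crossing.} Set $V=e^{\lambda D}B$, $L=L(V)$ and $K=e^{\lambda D}L$. Take $\omega$ so large that
\[
\Pi<1/L,\qquad L(2L+K)\Pi<\mu B .
\]
Suppose there is a first time $T$ with $|\xi(T)|=B$. Then \eqref{box} holds by Step~3. Climbing from $B-1$ to $B$ takes time at least $1/L$, so $T-\Pi>D$. By \eqref{vdelay}, $v$ is $K$-Lipschitz on $[T-\Pi,T]$. Now \eqref{key} gives $\mu B\le L(2L+K)\Pi$, a contradiction. Thus $|\xi|<B$ for all time, and $X$ never leaves the box of Step~2.

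\textbf{Step 5: Convergence.} Undoing the rescaling, we get $|p|,|q|\le Ce^{-\lambda t}$ and $|\tilde\eta|\le Ce^{-2\lambda t}$. Since $\bar u(x,t)=q(t+x)$, also $\|\bar u(\cdot,t)\|\le Ce^{-\lambda t}$. Together with \eqref{y} and \eqref{thdelay}, this proves \eqref{goal}.
\end{proof}

\section{Unbiased ES with Diffusion PDE}\label{sec:diff}
\subsection{Error dynamics}
In the second design, the dither injected at $x=D$ is shaped so that the map receives\footnote{The factor $e^{-\lambda t}$ is misprinted as $1$ in the output formula (86) of \cite{ydk}. It is present in the definition (56) and is used in the proof there.}
\begin{equation}
\theta(t)=\theta^*+q(t)+ae^{-\lambda t}\sin\omega t . \label{thdiff}
\end{equation}
The error system consists of \eqref{y}--\eqref{eta} and
\begin{equation}
\begin{aligned}
\partial_t\bar u&=\partial_{xx}\bar u, & \bar u(0,t)&=0,\\
\partial_x\bar u(D,t)&=p(t), & q(t)&=\partial_x\bar u(0,t).
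\end{aligned}\label{heat}
\end{equation}
In the notation of \cite{ydk}, $p=\tilde\Theta$ and $q=\tilde\theta$. That paper imposes one further condition,
\begin{equation}
\lambda<\frac{\pi^2}{4D^2}. \label{condheat}
\end{equation}
Solutions are classical in the interior, with $\bar u$ and $\partial_x\bar u$ continuous up to the boundary. Now $\mathcal B_R$ consists of the states with $\bar u\in C^1[0,D]$, $\bar u(0)=0$, $\bar u'(D)=p$, $\|\bar u'\|_\infty\le R$ and $|\tilde\eta|\le R$.

\subsection{Facts on the heat equation}
We recall two properties of $\partial_tw=\partial_{xx}w$ on $[-D,D]\times[0,T]$; see \cite{cannon} and \cite[Sec.~2.3.3]{evans}. First, continuous data on $\{t=0\}\cup\{x=\pm D\}$ determine a unique continuous solution. It is smooth for $|x|<D$, $t>0$, and it is nonnegative if the data are (the maximum principle). Second, there is an absolute constant $c$ such that, for $0<h\le\min\{t,D^2\}$,
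\begin{equation}
|\partial_tw(0,t)|\le\frac ch\max_{[-D,D]\times[t-h,t]}|w|. \label{interior}
\end{equation}

\subsection{Stability analysis}
The second result contains \cite[Thm.~2]{ydk}.

\begin{theorem}\label{thm:diff}
Suppose Assumption~\ref{ass}, \eqref{cond} and \eqref{condheat} hold, and let $R>0$. There are $\bar\omega$ and $C$ such that, for all $\omega>\bar\omega$ and $Z(0)\in\mathcal B_R$, the loop \eqref{y}--\eqref{eta}, \eqref{heat} has a unique solution on $[0,\infty)$, and this solution satisfies \eqref{goal}.
\end{theorem}

\begin{proof}
Steps~1 and~2 above apply unchanged. We replace the other three.

\textbf{Step 3: The diffusion.} Reflect $\bar u$ oddly about $x=0$ and put $w=\partial_x\bar u$. Then \eqref{heat} is equivalent to the heat equation for the even function $w$ on $[-D,D]$, with
\[
w(\pm D,t)=p(t),\quad q(t)=w(0,t),\quad \bar u=\int_0^xw\,dr .
\]
Let $W(t)$ be the maximum of $e^{\lambda s}|w(x,s)/a|$ over $|x|\le D$ and $0\le s\le t$. By \eqref{condheat}, $\Gamma=1/\cos(\sqrt\lambda D)$ is finite and positive. The function $\Gamma e^{-\lambda t}\cos(\sqrt\lambda x)$ solves the heat equation and lies between $e^{-\lambda t}$ and $\Gamma e^{-\lambda t}$. Comparing $\pm w$ with a multiple of it gives
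\begin{equation}
|v(t)|\le W(t)\le\Gamma\max\Big\{W(0),\max_{[0,t]}|\xi|\Big\}. \label{size}
\end{equation}
By \eqref{interior}, for $0<h\le\min\{t,D^2\}$,
\begin{equation}
|\dot v(t)|\le\big(\lambda+ce^{\lambda h}/h\big)W(t). \label{slope}
\end{equation}
Applied to differences, \eqref{size} shows that, for a fixed initial state, the map $\xi\mapsto v$ is causal and $\Gamma$-Lipschitz in the maximum norm. Picard iteration in \eqref{scaled} therefore gives a unique solution, which continues as long as $\xi$ and $\zeta$ stay bounded.

\textbf{Step 4: No first crossing.} Fix $B>1$ such that $W(0)$ and $|\zeta(0)|$ are at most $B-1$ for all $Z(0)\in\mathcal B_R$. Note that $|\xi(0)|\le W(0)$. Set $V=\Gamma B$, $L=L(V)$,
\[
h=\min\{D^2,1/(2L)\},\qquad K=\big(\lambda+ce^{\lambda h}/h\big)V .
\]
Take $\omega$ so large that $\Pi<h$ and $L(2L+K)\Pi<\mu B$.

Suppose there is a first time $T$ with $|\xi(T)|=B$. By \eqref{size}, $W(T)\le V$ and \eqref{box} holds. Hence $T\ge1/L\ge2h$, so $T-\Pi>h$. By \eqref{slope}, $v$ is $K$-Lipschitz on $[T-\Pi,T]$, and \eqref{key} contradicts the choice of $\omega$. Thus $|\xi|<B$, $W\le V$, and $X$ stays in the box of Step~2. In particular, the solution is global.

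\textbf{Step 5: Convergence.} We have $|p|,|q|,|w|\le Ce^{-\lambda t}$ and $|\tilde\eta|\le Ce^{-2\lambda t}$. Integrating $w$ gives $|\bar u|\le Ce^{-\lambda t}$. Together with \eqref{y} and \eqref{thdiff}, this proves \eqref{goal}.
\end{proof}

\section{The Role of the Initial State}\label{sec:init}
Two examples explain the formulation chosen in Section~\ref{sec:prob}. They apply to both loops, for any fixed $\omega$.

In the first example, take $Z(0)=0$. If $Z$ remained zero, then $q$ would vanish, and \eqref{eta} would give $\dot{\tilde\eta}=\frac12\omega_hHa^2e^{-2\lambda t}\sin^2\omega t\not\equiv0$. So the origin is not an equilibrium, and no bound on $\|Z(t)\|$ proportional to $\|Z(0)\|$ can hold.

The second example shows that no ball of the norm \eqref{norm} about the origin gives a uniform bound on solutions. Let $\kappa=\kappa_n=(2n-1)\pi/(2D)$ with $n\to\infty$. Take $\tilde\eta(0)=0$,
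\[
\bar u(x,0)=\begin{cases}a\kappa^{3/4}e^{-\kappa^2x}&\text{(delay)},\\
a\kappa^{-1/4}\sin\kappa x&\text{(diffusion)},\end{cases}
\]
and $p(0)$ as dictated by the boundary condition. Then $\|Z(0)\|=O(\kappa^{-1/4})$. Suppose the solutions exist on $[0,\kappa^{-2}]$ with $\xi$ bounded uniformly in $n$. On this interval,
\[
v=\kappa^{3/4}e^{(\lambda-\kappa^2)t}+O(1).
\]
For delay this is immediate. For diffusion, apply \eqref{size} to $w-a\kappa^{3/4}e^{-\kappa^2t}\cos\kappa x$. Then \eqref{scaled} gives $\zeta=O(\kappa^{-1/2})$, and \eqref{f} gives $\dot\xi=-4kHv^3(1+o(1))$ uniformly. Thus $\xi$ changes by an amount of order $\kappa^{9/4-2}\to\infty$, a contradiction.

Some restriction beyond \eqref{norm} is therefore necessary. Ours is mild: every initial state of a classical solution lies in some $\mathcal B_R$. On these sets, the usual stability inequality holds between solutions, with the norm \eqref{norm} on both sides.

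\begin{proposition}\label{prop}
In Theorems~\ref{thm:delay} and~\ref{thm:diff}, $\bar\omega$ and $C$ can be chosen so that any two solutions starting in $\mathcal B_R$ satisfy
\[
\|Z_1(t)-Z_2(t)\|\le Ce^{-\lambda t}\|Z_1(0)-Z_2(0)\|,\quad t\ge0 .
\]
\end{proposition}

Appendix~A obtains this by repeating Step~2 for a difference. Taking $Z_2(0)=0$ splits any solution into the decaying response to the dither and a remainder of norm at most $Ce^{-\lambda t}\|Z(0)\|$.

\section{Conclusion}\label{sec:concl}
Both convergence theorems of \cite{ydk} follow from one scalar inequality over one dither period. Each parameter condition has a single task: $kH>\lambda$ makes the mean drift point inward, $\omega_h>2\lambda$ bounds the rescaled filter, and $\lambda<\pi^2/(4D^2)$ keeps the cosine barrier positive. We have not tried to make the frequency threshold sharp. Since the actuator is used only through bounds on the size and slope of its output, other PDE actuators with such bounds are natural candidates for the same argument.

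\section*{APPENDIX}
\subsection{Proof of Proposition~\ref{prop}}
Write $\delta$ for the difference between the two solutions. Assume $d=\|\delta Z(0)\|>0$, and put $m(t)=\max\{d,\max_{[0,t]}|\delta\xi|\}$. We first show that
\begin{equation}
|\delta v|\le Cm+g,\qquad \|\delta\bar u(\cdot,t)\|\le Cm(t)e^{-\lambda t}, \label{act}
\end{equation}
where $g\ge0$ vanishes for $t>D$ and $\int_0^Dg\,dt\le Cd$.

For delay, take $g=|\delta v|$ on $[0,D]$. Its integral is at most $Cd$ by the Cauchy--Schwarz inequality. Then \eqref{act} follows from \eqref{vdelay} and $\delta\bar u(x,t)=\delta q(t+x)$.

For diffusion, expand $\phi(x)=\delta\bar u(x,0)-x\,\delta p(0)$ as $\sum b_n\sin\kappa_nx$, so that $\sum b_n^2\le Cd^2$. The solution of the heat equation with initial value $\phi'$ and zero values at $\pm D$ is
\[
\psi(x,t)=\sum_n b_n\kappa_ne^{-\kappa_n^2t}\cos\kappa_nx .
\]
Applying \eqref{size} to $\delta w-\psi$, whose initial value is the constant $\delta p(0)$, gives $e^{\lambda t}|\delta w-\psi|\le Cm$. Since $\lambda<\kappa_1^2$,
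\[
e^{\lambda t}|\psi|\le Cd\Big(\sum_n\kappa_n^2e^{-2(\kappa_n^2-\lambda)t}\Big)^{1/2}\le Cd\,t^{-3/4}.
\]
Also $\|\int_0^x\psi\,dr\|\le Cd\,e^{-\lambda t}$ by Parseval's identity. This proves \eqref{act} with $g=Cd\,t^{-3/4}$ on $(0,D]$. It also shows that $e^{\lambda t}|\delta w|\le Cm$ for $t\ge D$.

Since $X_1$ and $X_2$ are bounded, subtracting the two copies of \eqref{scaled} and using \eqref{act} and $\nu>0$ gives
\[
|\delta\zeta|\le Cm,\qquad |\delta\dot\xi|+|\delta\dot\zeta|\le C(m+g).
\]
Gronwall's inequality now yields $m(3D)\le Cd$. For $t>2D$ we have $|\delta\dot v|\le Cm$ and $|\dot v_2|\le C$, by \eqref{vdelay} or by \eqref{interior} with $h=\min\{D,D^2\}$. So $|\delta X|+|\delta\dot X|\le Cm$ and $|\dot X_2|\le C$ for $t>2D$. For fixed $\tau$, the time derivative of $f(\tau,X_1)-f(\tau,X_2)$ is
\[
\partial_Xf(\tau,X_1)\,\delta\dot X+\big(\partial_Xf(\tau,X_1)-\partial_Xf(\tau,X_2)\big)\dot X_2,
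\]
whose modulus is then at most $Cm$.

Let $\Pi\le D$ and $T>3D$. Freezing both states at $T$ and integrating over the last period, as in Step~2, we obtain
\[
\big|(1+\mu\Pi)\delta\xi(T)-\delta\xi(T-\Pi)\big|\le C\Pi^2m(T).
\]
If $m$ increased after time $3D$, some $T>3D$ would satisfy $|\delta\xi(T)|=m(T)$. This would force $\mu\le C\Pi$, which fails for large $\omega$. Hence $m\le Cd$ for all time. The proposition follows from \eqref{act}, the bound $|\delta\xi|+|\delta\zeta|\le Cm$, and the rescaling. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{cannon}
J.~R. Cannon.
\newblock {\em The One-Dimensional Heat Equation}.
\newblock Addison-Wesley, 1984.

\bibitem{evans}
L.~C. Evans.
\newblock {\em Partial Differential Equations}, 2nd edition.
\newblock American Mathematical Society, 2010.

\bibitem{feiling}
J.~Feiling, S.~Koga, M.~Krsti\'c, and T.~R. Oliveira.
\newblock Gradient extremum seeking for static maps with actuation dynamics governed by diffusion PDEs.
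\newblock {\em Automatica}, 95:197--206, 2018.

\bibitem{fz}
E.~Fridman and J.~Zhang.
\newblock Averaging of linear systems with almost periodic coefficients: A time-delay approach.
\newblock {\em Automatica}, 122:109287, 2020.

\bibitem{gd}
M.~Guay and D.~Dochain.
\newblock Dual-mode extremum seeking for diffusion systems with boundary-cost feedback.
\newblock {\em arXiv preprint arXiv:2611.06591}, 2026.

\bibitem{hale}
J.~K. Hale and S.~M. Verduyn Lunel.
\newblock Averaging in infinite dimensions.
\newblock {\em Journal of Integral Equations and Applications}, 2(4):463--494, 1990.

\bibitem{halebook}
J.~K. Hale and S.~M. Verduyn Lunel.
\newblock {\em Introduction to Functional Differential Equations}.
\newblock Springer, 1993.

\bibitem{jf}
A.~Jbara and E.~Fridman.
\newblock Delay-robust unbiased extremum seeking for 1D static maps via a delay-free transformation.
\newblock Conference paper.

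\bibitem{jfy25}
A.~Jbara, E.~Fridman, and X.~Yang.
\newblock Constructive method for unbiased extremum seeking of static maps in the presence of delays.
\newblock {\em Systems \& Control Letters}, 205:106256, 2025.

\bibitem{jfy26}
A.~Jbara, E.~Fridman, and X.~Yang.
\newblock Extremum seeking of static maps in the presence of unknown large time-varying delays.
\newblock {\em arXiv preprint arXiv:2604.04754}, 2026.

\bibitem{okt}
T.~R. Oliveira, M.~Krsti\'c, and D.~Tsubakino.
\newblock Extremum seeking for static maps with delays.
\newblock {\em IEEE Transactions on Automatic Control}, 62(4):1911--1926, 2017.

\bibitem{yf}
X.~Yang and E.~Fridman.
\newblock Extremum seeking in the presence of large delays via time-delay approach to averaging.
\newblock {\em arXiv preprint arXiv:2310.09474}, 2023.

\bibitem{ydk23}
C.~T. Yilmaz, M.~Diagne, and M.~Krstic.
\newblock Exponential extremum seeking with unbiased convergence.
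\newblock In {\em 62nd IEEE Conference on Decision and Control}, pages 6749--6754, 2023.

\bibitem{ydk}
C.~T. Yilmaz, M.~Diagne, and M.~Krstic.
\newblock Unbiased extremum seeking for PDEs.
\newblock {\em arXiv preprint arXiv:2403.16462}, 2024.

\bibitem{zf}
Y.~Zhu and E.~Fridman.
\newblock Extremum seeking via a time-delay approach to averaging.
\newblock {\em Automatica}, 135:109965, 2022.

\end{thebibliography}
\end{document}
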